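\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\operatorname{proj}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Bianchi--D\"orfler Stability Condition\\ for Online Feedback Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online Feedback Optimization (OFO) seeks an optimal operating point of a stable plant by running a gradient flow on measured outputs. Suppose that the data are locally Lipschitz, that an optimum exists, and that plant and controller have quadratically bounded Lyapunov functions obeying linear dissipation inequalities with dominant decay terms. Bianchi and D\"orfler proved that the closed loop is then globally exponentially stable for every constant positive gain. Their argument uses a nonsmooth Lyapunov function, Dini derivatives and three lemmas. We prove the same theorem, with the same decay rate, by adding the two inequalities with explicit weights. Weighted sums are classical; here the weights are read directly from the hypothesis, so that no lemma, case distinction or matrix theory is needed. A few further lines recover the original estimate, whose overshoot constant is independent of the gain.
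\end{abstract}

\begin{keyword}
online feedback optimization \sep timescale separation \sep composite Lyapunov functions \sep small-gain conditions
\end{keyword}

\end{frontmatter}

\section{Introduction}

Online Feedback Optimization (OFO) \cite{survey} places an optimization algorithm in a feedback loop with a physical plant, so that the plant settles where a given cost is smallest. Measurements take the place of a steady-state model, which makes the method attractive when disturbances are unknown, as in power grids.

The usual stability guarantees for OFO ask for a small controller gain \cite{menta,timescale}, and three ways around this requirement are relevant here. The first is to modify the controller, for instance by adding an estimator \cite{estimators}. The second is to use monotonicity of the plant \cite{monotone}. The third, due to Bianchi and D\"orfler \cite{BD}, is to ask that the decay of plant and controller dominate their coupling. Their main result \cite[Th.~1]{BD} gives global exponential stability for every gain under such a condition. Our subject is its proof.

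The argument in \cite{BD} takes the maximum of two Lyapunov functions, a construction also found in nonlinear small-gain theory \cite{JMW}. Since the maximum is not smooth, its decay is derived from Danskin's lemma, an analysis of three cases, and a comparison lemma for Dini derivatives. We know of no other published proof of this particular theorem. The closest alternative is the classical weighted sum of Lyapunov functions, which goes back to the work of Bailey and Araki on interconnected systems \cite{bailey,araki}. There, one checks an M-matrix or spectral radius condition, and then obtains weights from an M-matrix lemma \cite[\S 9.5]{khalil} or from the Perron--Frobenius theorem \cite{DIW}; see also the discussion in \cite{kawan}. Thus the maximum uses the hypothesis of \cite{BD} as it stands but needs nonsmooth analysis, whereas the sum is smooth but needs a search for weights.

\emph{Contributions}: We prove \cite[Th.~1]{BD}, under its original hypotheses (Assumptions~\ref{asm:plant}--\ref{asm:core} below), with neither of these steps. In the notation of \cite{BD}, the function
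\[
V=\alpha\theta_2V_x+\xi\theta_1V_u
\]
satisfies $\dot V\le-\tau V$, with exactly the rate $\tau$ found there. To check this, one adds two inequalities and collects terms. We then deduce the estimate of \cite{BD} on the maximum from the decay of $V$, so that its quantitative content is also retained.

We claim neither a new stability condition nor a new class of Lyapunov functions. Besides the weighted sum, we borrow two known ideas. One is that, for positive linear systems, maxima and sums correspond to right and left vector inequalities \cite{rantzer}. The other is the familiar diagonal symmetrization of a $2\times2$ matrix; a Lyapunov function with similarly crossed weights appears, for example, in \cite[Th.~2]{belgacem}. Our contribution is to observe that together they reduce the stability part of \cite[Th.~1]{BD} to one computation.

Section~\ref{sec:setup} describes the closed loop, and Section~\ref{sec:main} contains the proof and compares it with the earlier ones. Section~\ref{sec:constraints} treats constrained inputs, Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

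\subsection{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, and $\nabla$ for the gradient of a scalar function or the Jacobian of a map. For a system $\dot\omega=\mathcal A(\omega)$ and a $C^1$ function $V$, we set $\dot V=\nabla V^\top\mathcal A$. The system is globally exponentially stable at $\omega^\star$ if there are $C,\lambda>0$ such that every solution exists for all $t\ge0$ and satisfies $\|\omega(t)-\omega^\star\|\le Ce^{-\lambda t}\|\omega(0)-\omega^\star\|$.

Beyond calculus, the proof of Theorem~\ref{th:main} uses only the basic existence theorem for differential equations \cite[Ch.~3]{khalil}: if $\mathcal A$ is locally Lipschitz on the whole space, then each initial condition gives a unique maximal forward solution, and this solution is defined for all $t\ge0$ if it is bounded.

\section{OFO and the closed loop}\label{sec:setup}

This section recalls the setting of \cite{BD}. The plant is
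\begin{equation}\label{eq:plant}
\dot x=f(x,u),\qquad y=g(x),
\end{equation}
where $x\in\R^n$, $u\in\R^m$ and $y\in\R^p$.

\begin{assumption}\label{asm:plant}
Both $f$ and $g$ are locally Lipschitz. Each constant input $u$ gives \eqref{eq:plant} a globally asymptotically stable equilibrium $s(u)$; in particular, $f(s(u),u)=0$. The map $h\coloneqq g\circ s$ is $C^1$, with locally Lipschitz Jacobian $\nabla h$.
\end{assumption}

The desired operating points are the solutions of
\begin{equation}\label{eq:opt}
\min_{u\in\R^m,\,y\in\R^p}\ \Phi(u,y)\qquad\text{s.t.}\quad y=h(u).
\end{equation}

\begin{assumption}\label{asm:cost}
The cost $\Phi$ is $C^1$ with locally Lipschitz gradient, and the minimum in \eqref{eq:opt} is attained.
\end{assumption}

For a constant gain $\alpha>0$, the OFO closed loop has state $\omega=(x,u)$ and reads
\begin{equation}\label{eq:loop}
\dot x=f(x,u),\qquad \dot u=\alpha\,k(x,u),
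\end{equation}
where
\[
k(x,u)\coloneqq-\nabla_u\Phi(u,g(x))-\nabla h(u)^\top\nabla_y\Phi(u,g(x)).
\]
Under Assumptions~\ref{asm:plant} and~\ref{asm:cost}, the right-hand side of \eqref{eq:loop} is locally Lipschitz, being built from locally Lipschitz maps by sums, products and compositions. With the reduced cost $\tilde\Phi(u)\coloneqq\Phi(u,h(u))$, the chain rule gives
\begin{equation}\label{eq:chain}
k(s(u),u)=-\nabla\tilde\Phi(u).
\end{equation}

\section{Stability for every gain}\label{sec:main}

We first explain where the weights come from. The proof in Section~\ref{sec:result} does not rely on this explanation.

\subsection{Main idea}

The hypothesis of \cite{BD} bounds $(\dot V_x,\dot V_u)^\top$ componentwise by $M(V_x,V_u)^\top$, and supplies a vector $v$ with $Mv\le-\tau v$ for some $\tau>0$, where
\[
M=\begin{bmatrix}-\mu_1&\theta_1\\ \alpha\theta_2&-\alpha\mu_2\end{bmatrix},
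\qquad v=\begin{bmatrix}1\\ \xi\end{bmatrix}.
\]
A sum with weights $w$ calls instead for the transposed inequality $M^\top w\le-\tau w$. Now $DM$ is symmetric for $D=\operatorname{diag}(\alpha\theta_2,\theta_1)$, so
\[
M^\top Dv=DMv\le-\tau Dv .
\]
Hence the hypothesis already contains the weights $w=Dv=(\alpha\theta_2,\xi\theta_1)^\top$. They depend on $\alpha$, which is harmless: the stability condition has to be independent of the gain, but the Lyapunov function does not.

\subsection{Main result}\label{sec:result}

The following is \cite[Asm.~3]{BD}. Derivatives are taken along \eqref{eq:loop}, so that $\alpha$ cancels from both sides of (ii).

\begin{assumption}\label{asm:core}
There are a critical point $u^\star$ of $\tilde\Phi$, $C^1$ functions $V_x:\R^n\to\R_{\ge0}$ and $V_u:\R^m\to\R_{\ge0}$, and positive constants $\xi$ and $c_i,d_i,\mu_i,\theta_i$, $i=1,2$, with the following properties. For $x^\star\coloneqq s(u^\star)$ and all $(x,u)$,
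\begin{align*}
c_1\|x-x^\star\|^2&\le V_x(x)\le d_1\|x-x^\star\|^2,\\
c_2\|u-u^\star\|^2&\le V_u(u)\le d_2\|u-u^\star\|^2,
\end{align*}
and
\begin{itemize}
\item[(i)] $\dot V_x\le\theta_1V_u-\mu_1V_x$;
\item[(ii)] $\dot V_u\le\alpha(\theta_2V_x-\mu_2V_u)$;
\item[(iii)] $\xi\theta_1<\mu_1$ and $\theta_2<\xi\mu_2$.
\end{itemize}
\end{assumption}

Put $\omega^\star\coloneqq(x^\star,u^\star)$, $y^\star\coloneqq h(u^\star)$ and
\[
\tau\coloneqq\min\{\mu_1-\xi\theta_1,\ \alpha(\mu_2-\theta_2/\xi)\},
\]
which is positive by (iii).

\begin{theorem}[{\cite[Th.~1]{BD}}]\label{th:main}
Under Assumptions~\ref{asm:plant}--\ref{asm:core}, system \eqref{eq:loop} is globally exponentially stable at $\omega^\star$ for every $\alpha>0$. Moreover, $(u^\star,y^\star)$ is the only solution of \eqref{eq:opt}, and $(u(t),y(t))\to(u^\star,y^\star)$ from every initial condition.
\end{theorem}

\begin{proof}
Let $V\coloneqq\alpha\theta_2V_x+\xi\theta_1V_u$. By (i) and (ii),
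\begin{equation}\label{eq:key}
\begin{aligned}
\dot V&\le\alpha\theta_2(\theta_1V_u-\mu_1V_x)+\alpha\xi\theta_1(\theta_2V_x-\mu_2V_u)\\
&=-(\mu_1-\xi\theta_1)\,\alpha\theta_2V_x-\alpha(\mu_2-\theta_2/\xi)\,\xi\theta_1V_u\ \le\ -\tau V.
\end{aligned}
\end{equation}
So $e^{\tau t}V(\omega(t))$ is nonincreasing along each maximal solution. With $c\coloneqq\min\{\alpha\theta_2c_1,\xi\theta_1c_2\}$ and $d\coloneqq\max\{\alpha\theta_2d_1,\xi\theta_1d_2\}$, this gives
\begin{equation}\label{eq:ges}
c\|\omega(t)-\omega^\star\|^2\le V(\omega(t))\le e^{-\tau t}V(\omega(0))\le d\,e^{-\tau t}\|\omega(0)-\omega^\star\|^2 .
\end{equation}
Solutions are therefore bounded, hence defined for all $t\ge0$, and \eqref{eq:ges} is global exponential stability. As $g$ is continuous, $y(t)\to g(x^\star)=y^\star$.

Finally, let $(\bar u,h(\bar u))$ be any solution of \eqref{eq:opt}; there is one by Assumption~\ref{asm:cost}. Then $\nabla\tilde\Phi(\bar u)=0$, so by \eqref{eq:chain} the point $(s(\bar u),\bar u)$ is a constant solution of \eqref{eq:loop}. It tends to $\omega^\star$ by \eqref{eq:ges}, whence $\bar u=u^\star$.
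\end{proof}

\subsection{On the earlier proofs}\label{sec:comparison}

The proof of Theorem~\ref{th:main} is complete, and the rest of the paper is not needed for it. We now compare it with the two known routes.

In \cite{BD}, the role of \eqref{eq:key} is played by Lemmas~1--3. The first computes the Dini derivative of a maximum, and the second integrates an inequality for Dini derivatives. The third applies both to $\max\{\xi V_x,V_u\}$, according to whether $\xi V_x$ is greater than, less than or equal to $V_u$. All three are dispensed with here. The closing steps, on existence of trajectories and uniqueness of the optimizer, are routine and essentially those of \cite{BD}.

The classical sum construction \cite{khalil,DIW} can be done by hand for two subsystems. One eliminates $\xi$ from (iii) to reach the small-gain inequality $\theta_1\theta_2<\mu_1\mu_2$. One then uses it to select a new parameter $\eta\in(\theta_2/\mu_1,\,\mu_2/\theta_1)$, and finally differentiates $\eta V_x+V_u/\alpha$. Up to a constant factor, our $V$ is the member $\eta=\theta_2/(\xi\theta_1)$ of this family. The saving over this route is smaller than that over \cite{BD}. The elimination and the selection disappear, because the coefficients in \eqref{eq:key} are the two margins in (iii) themselves, and for the same reason the rate of \cite{BD} comes out unchanged.

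The proof in \cite{BD} yields somewhat more than its theorem states, namely a bound whose overshoot constant, unlike $d/c$ in \eqref{eq:ges}, does not involve $\alpha$. This bound also follows from \eqref{eq:key}, without differentiating a maximum.

\begin{proposition}\label{prop:max}
Under Assumptions~\ref{asm:plant}--\ref{asm:core}, for every $\alpha>0$, each solution of \eqref{eq:loop} satisfies, for all $t\ge0$,
\[
\max\{\xi V_x(x(t)),V_u(u(t))\}\le e^{-\tau t}\max\{\xi V_x(x(0)),V_u(u(0))\}.
\]
\end{proposition}

\begin{proof}
Let $a(t)\coloneqq\xi e^{\tau t}V_x(x(t))$, $b(t)\coloneqq e^{\tau t}V_u(u(t))$ and $R\coloneqq\max\{a(0),b(0)\}$. Set $q_1\coloneqq\xi\theta_1$, $q_2\coloneqq\alpha\theta_2/\xi$ and $q\coloneqq q_1+q_2$. By \eqref{eq:key}, the function $q_2a+q_1b=e^{\tau t}V$ is nonincreasing, so it never exceeds $qR$. Since $\tau-\mu_1\le-q_1$ and $\tau-\alpha\mu_2\le-q_2$, conditions (i) and (ii) give
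\begin{align*}
\dot a&\le q_1(b-a)=(q_2a+q_1b)-qa\le q(R-a),\\
\dot b&\le q_2(a-b)=(q_2a+q_1b)-qb\le q(R-b).
\end{align*}
Thus $e^{qt}(a-R)$ and $e^{qt}(b-R)$ are nonincreasing. Both are nonpositive at $t=0$, so $a(t)\le R$ and $b(t)\le R$ for all $t\ge0$.
\end{proof}

\section{Input constraints}\label{sec:constraints}

Apart from Assumption~\ref{asm:core}, the proof used two properties of $k$: it is locally Lipschitz, and it vanishes at optimal steady states. It therefore also covers the smooth projected controller of \cite[\S4]{BD}. For a nonempty closed convex set $\mathcal U\subseteq\R^m$, with Euclidean projection $\proj_{\mathcal U}$, and for $\beta>0$, this controller is
\begin{equation}\label{eq:proj}
\dot u=\alpha\,k_{\mathcal U}(x,u),\qquad k_{\mathcal U}(x,u)\coloneqq\proj_{\mathcal U}\bigl(u+\beta k(x,u)\bigr)-u .
\end{equation}
We call $\bar u\in\mathcal U$ critical on $\mathcal U$ if $\nabla\tilde\Phi(\bar u)^\top(u-\bar u)\ge0$ for all $u\in\mathcal U$.

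\begin{corollary}
Add the constraint $u\in\mathcal U$ to \eqref{eq:opt}, and let Assumptions~\ref{asm:plant} and~\ref{asm:cost} hold for this problem. Let Assumption~\ref{asm:core} hold along \eqref{eq:plant}, \eqref{eq:proj}, with $u^\star$ critical on $\mathcal U$. Then the conclusions of Theorem~\ref{th:main} hold for this closed loop and the constrained problem.
\end{corollary}

\begin{proof}
The projection is $1$-Lipschitz, so $k_{\mathcal U}$ is locally Lipschitz. A minimizer $\bar u$ of $\tilde\Phi$ over $\mathcal U$ is critical on $\mathcal U$, which is equivalent to $\proj_{\mathcal U}(\bar u-\beta\nabla\tilde\Phi(\bar u))=\bar u$. By \eqref{eq:chain}, $k_{\mathcal U}(s(\bar u),\bar u)=0$. The proof of Theorem~\ref{th:main} now applies with $k_{\mathcal U}$ in place of $k$.
\end{proof}

\section{A scalar example}\label{sec:example}

Fix $\kappa\in(0,1)$, and take $\dot x=\kappa u-x$, $y=x$ and $\Phi(u,y)=(u^2-y^2)/2$. Then $\tilde\Phi(u)=(1-\kappa^2)u^2/2$, $\omega^\star=0$ and $k(x,u)=\kappa x-u$. Since $2xu\le x^2+u^2$, Assumptions~\ref{asm:plant}--\ref{asm:core} hold with
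\[
V_x=x^2,\quad V_u=u^2,\quad\mu_1=\mu_2=2-\kappa,\quad\theta_1=\theta_2=\kappa,\quad\xi=1 .
\]
This gives $V=\kappa(\alpha x^2+u^2)$ and $\tau=2(1-\kappa)\min\{1,\alpha\}$. For $\alpha=1$, the solution $x(t)=u(t)=e^{-(1-\kappa)t}$ attains equality in \eqref{eq:key}.

The example also shows that the weights must be allowed to vary with the gain. For any fixed $\eta>0$, the derivative of $\eta V_x+V_u$ at $(x,u)=(2,\kappa)$ equals $4\eta(\kappa^2-2)+2\alpha\kappa^2$, which is positive for large $\alpha$.

\section{Conclusion and research directions}\label{sec:conclusion}

The stability theorem of \cite{BD} follows, under its original assumptions and with its original rate, from one linear combination of its two dissipation inequalities. Like the theorem, our proof concerns a constant gain and two subsystems. For time-varying gains the maximum remains the natural choice, since it does not contain $\alpha$. For three or more subsystems the comparison matrix need not be diagonally symmetrizable, and it would be useful to know which distributed OFO schemes admit equally explicit weights.

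\begin{thebibliography}{99}

\bibitem{survey}
A.~Hauswirth, Z.~He, S.~Bolognani, G.~Hug, F.~D\"orfler, Optimization algorithms as robust feedback controllers, Annual Reviews in Control 57 (2024) 100941.

\bibitem{menta}
S.~Menta, A.~Hauswirth, S.~Bolognani, G.~Hug, F.~D\"orfler, Stability of dynamic feedback optimization with applications to power systems, in: 56th Annual Allerton Conference on Communication, Control, and Computing, 2018, pp.~136--143.

\bibitem{timescale}
A.~Hauswirth, S.~Bolognani, G.~Hug, F.~D\"orfler, Timescale separation in autonomous optimization, IEEE Transactions on Automatic Control 66~(2) (2021) 611--624.

\bibitem{estimators}
N.~Yousefi, J.~W. Simpson-Porco, Removing time-scale separation in feedback-based optimization via estimators, arXiv:2511.03903 (2025).

\bibitem{monotone}
M.~Bianchi, F.~D\"orfler, Online feedback optimization for monotone systems without timescale separation, arXiv:2506.16564 (2025).

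\bibitem{BD}
M.~Bianchi, F.~D\"orfler, A stability condition for online feedback optimization without timescale separation, European Journal of Control; preprint arXiv:2412.10964 (2024).

\bibitem{JMW}
Z.-P. Jiang, I.~M.~Y. Mareels, Y.~Wang, A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems, Automatica 32~(8) (1996) 1211--1215.

\bibitem{bailey}
F.~N. Bailey, The application of Lyapunov's second method to interconnected systems, Journal of SIAM, Series A: Control 3~(3) (1965) 443--462.

\bibitem{araki}
M.~Araki, Stability of Composite Control Systems, thesis, Kyoto University, 1971.

\bibitem{khalil}
H.~K. Khalil, Nonlinear Systems, 3rd Edition, Prentice Hall, 2002.

\bibitem{DIW}
S.~Dashkovskiy, H.~Ito, F.~Wirth, On a small gain theorem for ISS networks in dissipative Lyapunov form, European Journal of Control 17~(4) (2011) 357--365.

\bibitem{kawan}
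C.~Kawan, A.~Mironchenko, A.~Swikir, N.~Noroozi, M.~Zamani, A Lyapunov-based small-gain theorem for infinite networks, arXiv:1910.12746 (2019).

\bibitem{rantzer}
A.~Rantzer, Distributed control of positive systems, arXiv:1203.0047 (2012).

\bibitem{belgacem}
I.~Belgacem, State-feedback control of logistic-based gene regulatory networks: Closed-form Lyapunov certificates, monostabilization, and delay-uniform stability, arXiv:2606.08798 (2026).

\end{thebibliography}

\end{document}
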